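# Fake Solutions Cost One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Optimal Transport (NOT) with the weak quadratic cost has fake solutions: at an optimal potential, true transport maps tie with maps that miss the target. We study the error that remains when this tie is broken in the best possible way. From $\mathcal N(0,\sigma^2I_D)$ to $\mathcal N(0,I_D)$, with $\sigma<1$ and variance weight one, almost every potential misses the target by at least $(1-\sigma)^{3/2}/60$ in Wasserstein distance, in every dimension. We construct tie-free potentials whose error approaches $1-\sigma$, which is the error of a single coordinate. For general marginals, we find the exact limit of the best error as the variance weight grows.

## 1 Introduction

Many neural solvers for Optimal Transport (OT) train a potential against a transport map and return a map that minimizes the objective at the final potential. The NOT algorithm (Korotin et al., 2023a) does this for weak costs, so its maps can be stochastic. Korotin et al. (2023b) showed that, for the weak quadratic cost, some minimizers at an optimal potential do not reproduce the target. They called these *fake solutions* and removed them by passing to characteristic kernels.

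At the potentials they examine, fake and true solutions coexist. This leaves two questions. Can a slightly different potential select a nearly true solution? If not, how large is the unavoidable error?

**Contributions.** We strengthen their negative result and show where the strengthening stops.

- In their Gaussian example, taken in any dimension, almost every potential has *only* minimizers that stay away from the target. We prove an exact bound in total variation and a dimension-free bound in Wasserstein distance (§3.1).
- For general marginals, we break all ties by giving up one coordinate. So the dimension-free bound cannot be replaced by one that grows with $D$ (§3.2).
- We determine which centered Gaussian pairs have a positive error, and we compute its limit for general marginals (§3.3).

**Notations.** $\mathcal P_2$ is the set of distributions on $\mathbb R^D$ with finite second moment. We write $m_\mu$ and $\Sigma_\mu$ for the mean and covariance of $\mu$, and $\operatorname{Var}(\mu)=\operatorname{tr}\Sigma_\mu$. We set $W_2^2(\mu,\nu)=\inf\mathbb E\|Y-Z\|^2$ over couplings, without a factor $\frac12$, and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The closed centered ball of radius $R$ is $B_R$, the relative interior is $\operatorname{ri}$, and $\Phi$ is the standard normal distribution function. We fix a dense sequence $(\theta_j)_{j\ge1}$ in the unit ball of $C_0$, the continuous functions vanishing at infinity.

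## 2 Background on Optimal Transport

**Weak quadratic cost.** Weak OT (Gozlan et al., 2017) minimizes $\int C(x,\pi(\cdot|x))\,d\mathbb P(x)$ over couplings $\pi$ of $\mathbb P$ and $\mathbb Q$. For $\gamma>0$, the $\gamma$-weak quadratic cost (Alibert et al., 2019; Gozlan & Juillet, 2020) is
$$C_{2,\gamma}(x,\mu)=\frac12\int\|x-y\|^2d\mu(y)-\frac\gamma2\operatorname{Var}(\mu).$$

**Neural Optimal Transport.** Given an atomless latent distribution $\mathbb S$, NOT solves $\sup_f\inf_T\mathcal L(f,T)$, where
$$\mathcal L(f,T)=\int\Big[C_{2,\gamma}(x,T_x\sharp\mathbb S)-\int f\,d(T_x\sharp\mathbb S)\Big]d\mathbb P(x)+\int f\,d\mathbb Q.\tag{1}$$

**Fake solutions.** Let $\mathbb P_\gamma$ be the law of $x/\gamma$ for $x\sim\mathbb P$. Suppose that the projection of $\mathbb P_\gamma$ onto the distributions below $\mathbb Q$ in convex order differs from $\mathbb Q$. Then the barycentric projection of an OT plan is a fake solution at the optimal potentials studied by Korotin et al. (2023b, Corollary 1). For a characteristic kernel cost, the bracket in (1) has at most one minimizing distribution, which gives their Theorem 2.

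## 3 The Price of Fake Solutions

Throughout, $\mathbb P,\mathbb Q\in\mathcal P_2$ and $\mathbb P$ has a density. All proofs are in Appendices A and B.

Put $v=x/\gamma$ and $g(y)=\frac1\gamma\big(\frac{1-\gamma}2\|y\|^2-f(y)\big)$. Expanding the squares gives
$$C_{2,\gamma}(x,\mu)-\int f\,d\mu=\gamma J_v(\mu)+\frac{\gamma-1}{2\gamma}\|x\|^2,\qquad J_v(\mu)=\int g\,d\mu+\frac12\|m_\mu-v\|^2 .$$

A *potential* is an upper semicontinuous $f:\mathbb R^D\to[-\infty,\infty)$, not identically $-\infty$, such that $g$ has an affine minorant. Without such a minorant, $\inf J_v=-\infty$. We also refer to $g$ as the potential. It is *coercive* if $g\ge c\|y\|^2-C$ with $c>0$. This covers Lipschitz $f$ when $\gamma<1$, and continuous $f$ on a compact set, extended by $-\infty$.

A *response* at $v$ is a minimizer of $J_v$ over $\mathcal P_2$. An *output* of $f$ is a distribution $T\sharp(\mathbb P\times\mathbb S)$, where $T_x\sharp\mathbb S$ is a response for almost every $x$. These $T$ solve the inner problem in (1). A potential that has an output is:

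- *unambiguous* if the response is unique for $\mathbb P_\gamma$-almost every $v$;
- *tame* if, for $\mathbb P_\gamma$-almost every $v$, all responses have the same variance.

An unambiguous $f$ is tame and has a single output $\mathbb Q_f$. We study the smallest error of such a potential,
$$\Delta_\gamma(\mathbb P,\mathbb Q)=\inf\{W_2(\mathbb Q_f,\mathbb Q): f\text{ is unambiguous}\}.$$
Our main example is
$$\mathbb P_\gamma=\mathcal N(0,\sigma^2I_D),\qquad\mathbb Q=\mathcal N(0,I_D),\qquad0<\sigma<1.\tag{2}$$
Here $f^*=\frac{1-\gamma}2\|y\|^2$, that is, $g=0$, is optimal. The barycentric projection outputs $\mathbb P_\gamma$, with error $(1-\sigma)\sqrt D$.

### 3.1 Almost Every Potential Misses the Target

Ties between responses are exceptional, even in one-parameter families of potentials.

**Proposition 1** (Ties are exceptional).

*(a) For every potential $f$ and Lebesgue-almost every $t$, if $f+t\|y\|^2$ has an output, then it is tame.*

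*(b) Let $g$ be coercive, $\varepsilon>0$, and let $a_j$ be independent and uniform on $[-\varepsilon2^{-j},\varepsilon2^{-j}]$. Then $g+\sum_ja_j\theta_j$ is almost surely unambiguous.*

The next lemma extends Theorem 1 of Korotin et al. (2023b) to all potentials. Let $\psi$ be the closed convex envelope of $g$. Define
$$e(v)=\min_y\big[\psi(y)+\tfrac12\|y-v\|^2\big],\qquad K_\xi=\arg\min_y\,[g(y)-\langle\xi,y\rangle].$$
Let $m(v)$ be the minimizer in $e(v)$, and put $\xi(v)=v-m(v)$. By the standard properties of proximal maps, $m$ and $\xi$ are $1$-Lipschitz, $e$ is convex, and $\nabla e(v)=\xi(v)\in\partial\psi(m(v))$.

**Lemma 1** (Characterization of responses). *We have $\inf J_v=e(v)$. A distribution $\mu\in\mathcal P_2$ is a response at $v$ if and only if $m_\mu=m(v)$ and $\operatorname{supp}\mu\subset K_{\xi(v)}$.*

**Lemma 2** (Rigidity of tame potentials). *Let $f$ be tame.*

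*(a) There is a Lebesgue-null set $N$ such that, for almost every $v$, each response either equals $\delta_{m(v)}$ or is concentrated on $N$.*

*(b) If $\mathbb P_\gamma(\xi=\xi_0)>0$, then $K_{\xi_0}$ lies on a sphere. If moreover $f$ is unambiguous, then $K_{\xi_0}$ has at most $D+1$ points.*

Thus the stochastic part of the map always lands in a null set. This determines the error in total variation.

**Theorem 1** (The barycentric projection is best in total variation). *In example (2), the infimum of $\mathrm{TV}(\nu,\mathbb Q)$ over outputs $\nu$ of tame potentials equals $\mathrm{TV}(\mathbb P_\gamma,\mathbb Q)$.*

A singular distribution can still be arbitrarily close to $\mathbb Q$ in $W_2$. Our main lower bound shows that these outputs are not.

**Theorem 2** (Dimension-free lower bound). *In example (2), for every $D\ge1$, every output $\nu$ of a tame potential satisfies*
$$W_2(\nu,\mathbb Q)\ge\tfrac1{60}(1-\sigma)^{3/2}.$$

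**Toy 2D example.** Korotin et al. (2023b, §3.1) take $\mathbb P=\mathcal N(0,\frac14I_2)$ and $\mathbb Q=\mathcal N(0,I_2)$, and observe persistent fluctuations for $\gamma>\frac12$. This is (2) with $\sigma=1/(2\gamma)$. By Theorem 2, the exact inner solutions along a sequence of tame potentials cannot converge to $\mathbb Q$, even if the potentials converge to $f^*$. For $\gamma=1$, each of them has total variation error at least $3\cdot4^{-4/3}\approx0.47$.

### 3.2 One Spare Dimension Removes the Ambiguity

Fake solutions can be wrong in all $D$ coordinates, so one might expect $\Delta_\gamma$ to grow like $\sqrt D$. It does not. We use the fine digits of one input coordinate to choose among many unambiguous potentials for the other coordinates. Each may have a wrong output, but their average is nearly right.

**Theorem 3** (Breaking ties with one coordinate). *Write $y=(y_1,y')$ in an orthonormal basis. Let $g(y)=q(y_1)+h(y')$, where $q$ is a strictly convex quadratic and $h$ is a coercive potential on $\mathbb R^{D-1}$. For every output $\nu$ of $g$, there are continuous $\phi_n$ with $\|\phi_n\|_\infty\to0$ such that $g+\phi_n$ is unambiguous and its output tends to $\nu$ in $W_2$.*

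Let $\operatorname{Quant}(\mathbb Q)$ be the infimum of $\int\operatorname{dist}(y,S)^2d\mathbb Q(y)$ over sets $S$ with at most $D+1$ points.

**Corollary 1** (At most one dimension is lost). *The following bounds hold, and they are approached by finite continuous potentials.*

*(a) For all $\mathbb P,\mathbb Q,\gamma$, we have $\Delta_\gamma^2\le\min\{\lambda_{\min}(\Sigma_{\mathbb Q}),\operatorname{Quant}(\mathbb Q)\}\le\operatorname{Var}(\mathbb Q)/D$.*

*(b) If $\mathbb P,\mathbb Q$ are centered nondegenerate Gaussians and $\gamma^2\Sigma_{\mathbb Q}-\Sigma_{\mathbb P}$ is not positive definite, then $\Delta_\gamma=0$.*

*(c) In example (2), $\Delta_\gamma\le1-\sigma$. For every $\varepsilon>0$, this remains true among potentials with $|f-f^*|\le\varepsilon(1+\|y\|^2)$.*

### 3.3 Sharpness of the Construction

**Theorem 4** (Threshold for Gaussians). *For centered nondegenerate Gaussians, $\Delta_\gamma(\mathbb P,\mathbb Q)>0$ if and only if $\gamma^2\Sigma_{\mathbb Q}-\Sigma_{\mathbb P}$ is positive definite.*

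For diagonal covariances, fake solutions exist as soon as *one* coordinate of $\mathbb Q$ has larger variance than that of $\mathbb P_\gamma$. They force an error only when *all* coordinates do.

**Theorem 5** (Exact error for large $\gamma$). *For all $\mathbb P$ and $\mathbb Q$,*
$$\lim_{\gamma\to\infty}\Delta_\gamma^2(\mathbb P,\mathbb Q)=\min\{\lambda_{\min}(\Sigma_{\mathbb Q}),\operatorname{Quant}(\mathbb Q)\}.$$
*In example (2), $\Delta_\gamma\to1$ as $\sigma\to0$, uniformly over $D\ge3$.*

## 4 Related Work

**Fake solutions.** The closest work is Korotin et al. (2023b), which describes the minimizers at particular optimal potentials. Choi et al. (2025), Chu et al. (2026) and Choi et al. (2026) study spurious solutions for strong costs. There the ambiguity comes from an irregular source and is removed by smoothing it. Our lower bounds hold for Gaussian sources. We know of no earlier bound on $\Delta_\gamma$.

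**Mean-preserving spreads.** When $\xi\equiv0$, the outputs of $g$ minimize a linear functional over the distributions above $\mathbb P_\gamma$ in convex order. Unique outputs are then exposed points of this set. Kleiner et al. (2021) describe its extreme points on the line, and Yang & Yang (2026, Proposition 2) describe its exposed points in higher dimensions; see also Ciosmak (2023). The simplex structure in Lemma 2(b) is familiar from this literature. Our question is how close such points come to a given target.

**Tools.** Proposition 1 is the usual generic differentiability argument, which goes back to Mazur (1933). Lemma 2(a) rests on a theorem of Larman (1971). Theorem 3 adapts the purification idea of Dvoretzky et al. (1951), with the added constraint that one function of $y$ must enforce the selection. The centering step in Theorem 4 resembles the choice of the Santaló point in Artstein-Avidan et al. (2004).

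## 5 Discussion

**Potential impact.** Fake solutions affect more than a few degenerate potentials, which strengthens the case for kernel costs. Yet the squared Wasserstein error they force is at most a $1/D$ fraction of the target variance. Failure on planar examples is therefore compatible with good results on images.

**Limitations (theory).** We do not determine the order of $\Delta_\gamma$ as $\sigma\to1$: our two bounds have exponents $1$ and $3/2$. The constant $1/60$ is not optimized.

**Limitations (practice).** The results concern exact solutions of the inner problem. The potentials in Theorem 3 oscillate on a fine scale, and we do not claim that training finds them.

## A Structure of Responses

**Proof of Lemma 1.** For every affine $\ell\le g$ with slope $\xi$,
$$J_v(\mu)=\ell(v)-\tfrac12\|\xi\|^2+\int(g-\ell)\,d\mu+\tfrac12\|m_\mu-(v-\xi)\|^2.\tag{3}$$
Take the supporting function of $\psi$ at $m(v)$ with slope $\xi(v)$. The first two terms then add up to $e(v)$, and $\{g=\ell\}=K_{\xi(v)}$ is closed. The epigraph of $\psi$ is the closed convex hull of that of $g$, so finitely supported $\mu$ approach the value $e(v)$. Hence $\mu$ is a response exactly when the last two terms vanish. ∎

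**Proof of Lemma 2.** Fix $v$ at which responses exist and share their variance. Write $m=m(v)$ and $K=K_{\xi(v)}$.

*Claim. If $S\subset K$ and $m\in\operatorname{ri}\operatorname{conv}S$, then $S$ lies on a sphere. If the response is unique, then $S$ is affinely independent.*

Let $\tau$ be a finitely supported signed measure on $S$ that annihilates affine functions. Since $m\in\operatorname{ri}\operatorname{conv}S$, some finitely supported distribution on $S$ has mean $m$ and charges every point of $\operatorname{supp}\tau$. It is a response, and it remains one after adding a small multiple of $\tau$. Hence $\int\|y\|^2d\tau=0$, and $\tau=0$ in the case of uniqueness. The first conclusion, for all such $\tau$, means that $\|y\|^2$ agrees on $S$ with an affine function. This proves the claim.

**Part (a).** We use Larman's theorem in the form given by Drusvyatskiy & Lewis (2011): for a proper convex $F$ and Lebesgue-almost every $y$, the inclusion $y\in\partial F(\xi)$ implies $y\in\operatorname{ri}\partial F(\xi)$. Let $N$ be a Borel null set containing the exceptional sets of
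$$F_R(\xi)=\max_{y\in B_R}[\langle\xi,y\rangle-g(y)]$$
for all sufficiently large integers $R$.

Let $\mu$ be a response that is not a point mass. Its mean lies in $\operatorname{ri}\operatorname{conv}\operatorname{supp}\mu$. By the claim its support lies on a sphere, hence in some $B_R$. The formula for the subdifferential of a maximum gives $\partial F_R(\xi(v))=\operatorname{conv}(K\cap B_R)$.

Suppose some $y\in\operatorname{supp}\mu$ is in the relative interior of this set. Then so is $m$, because $m$ is a convex combination of support points with positive weight on $y$. By the claim, $K\cap B_R$ lies on a sphere, so $y$ is an extreme point of its convex hull. A relatively interior extreme point forces the hull to be $\{y\}$, a contradiction. Thus $\operatorname{supp}\mu\subset N$.

**Part (b).** For a set of $v$ of positive Lebesgue measure, $m(v)=v-\xi_0\in\operatorname{conv}K_{\xi_0}$. The boundary of a convex set is null, so for almost all of them $m(v)$ is an interior point. Apply the claim to $S=K_{\xi_0}$. ∎

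**Lemma 3** (Martingale form). *Let $V\sim\mathbb P_\gamma$, and let $Y$ be drawn from a response at $V$. Put*
$$U=Y+\xi(V),\qquad b(v)=e(v)-e(0)-\langle\xi(0),v\rangle .$$

*(a) The function $b$ is convex and nonnegative, with $b(0)=0$. We have $\mathbb E[U|V]=V$ and $\mathbb E[b(U)|V]=b(V)$. If $b(V)=0$, then $Y\in K_{\xi(0)}$.*

*(b) If $\Pr(b(V)=0)<p<1$, then $\Pr(b(V)\le t)=p$ for some $t>0$. Moreover, some unit vector $\omega$ satisfies*
$$\mathbb E\big[|\langle\omega,U\rangle|;\,b(V)\le t\big]\le4\operatorname{dist}(0,\{b\ge t\})+\mathbb E|\langle\omega,V\rangle| .$$

*(c) Let $\mathbb Q$ be the law of $V+G$, with $G$ centered and independent of $V$. Let $w=W_2(\operatorname{law}Y,\mathbb Q)<\infty$, and couple $Z\sim\mathbb Q$ optimally with $Y$. Then $\|U-Z\|_{L^2}\le2w$.*

**Proof.** (a) Write $\xi=\xi(V)$. Lemma 1 gives $\mathbb E[U|V]=V$. It also gives $\xi\in\partial\psi(Y)$, so $m(U)=Y$ and
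$$e(U)=\psi(Y)+\tfrac12\|\xi\|^2=e(V)+\langle\xi,U-V\rangle.$$
Taking conditional expectations proves the identity for $b$. If $b(V)=0$, then $V$ minimizes $b$, so $\xi(V)=\xi(0)$.

(b) For $t>0$, the set $\{b=t\}$ is the boundary of a convex set and is therefore null. This gives the required $t$. Let $\rho=\operatorname{dist}(0,\{b\ge t\})$. A supporting hyperplane at a nearest point gives $\{b\le t\}\subset\{\langle\omega,\cdot\rangle\le\rho\}$. By convexity, $u/\max(1,b(u)/t)\in\{b\le t\}$ for every $u$. Hence $\langle\omega,u\rangle_+\le\rho(1+b(u)/t)$. Now use (a) and $|s|=2s_+-s$.

(c) Let $\widetilde Y$ have the law of $Y$ and be optimally coupled with $V+G$. Let $\psi^*$ be the conjugate of $\psi$. We have $\langle\xi,\widetilde Y\rangle\le\psi^*(\xi)+\psi(\widetilde Y)$, with equality for $Y$. Both $\psi^*(\xi)$ and $\psi(Y)$ are integrable, since their sum is integrable and both functions have affine minorants. Therefore
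$$\mathbb E\langle\xi,V\rangle-\|\xi\|_{L^2}^2=\mathbb E\langle\xi,Y\rangle\ge\mathbb E\langle\xi,\widetilde Y\rangle\ge\mathbb E\langle\xi,V\rangle-w\|\xi\|_{L^2}.$$
So $\|\xi\|_{L^2}\le w$, and the triangle inequality finishes the proof. ∎

**Lemma 4** (Coercive potentials).

*(a) A coercive $g$ has an output. Its responses at $v$ are supported in $B_{C'(1+\|v\|)}$. The constant $C'$ depends only on the coercivity constants, a point $y_0$, and a finite upper bound on $g(y_0)$.*

*(b) Let coercive potentials $g_n$ increase to a potential $g$, and let $\phi_n$ be continuous with $\|\phi_n\|_\infty\to0$. If the response to $g$ at $v$ is unique, then all responses to $g_n+\phi_n$ at $v$ converge to it in $W_2$.*

*(c) Every finitely supported $\nu$ is an output of a potential that is finite only on $\operatorname{supp}\nu$.*

**Proof.** (a) Minimizing sequences of $J_v$ have bounded second moments, so responses exist by lower semicontinuity. Comparison with $\delta_{y_0}$ bounds $\|\xi(v)\|$ by a multiple of $1+\|v\|$. For $y\in K_{\xi(v)}$,
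$$c\|y\|^2-C\le g(y)\le g(y_0)+\langle\xi(v),y-y_0\rangle,$$
which bounds $\|y\|$. The response sets are compact and their graph is closed, so they admit a Borel selection. Any such selection has the form $T_x\sharp\mathbb S$.

(b) The responses are supported in a fixed ball. Any limit point $\mu$ satisfies $\int g_k\,d\mu+\frac12\|m_\mu-v\|^2\le\min J_v$ for every $k$. By monotone convergence, $\mu$ is the response to $g$.

(c) Consider the weak OT cost from $\mathbb P_\gamma$ with integrand $\frac12\|m_\mu-v\|^2$. It is attained, because this integrand is nonnegative, continuous and convex in $\mu$ (Backhoff-Veraguas et al., 2019). As a function of the target, it is finite and convex on the simplex of distributions on $\operatorname{supp}\nu$. Let $-g$ be a subgradient at the relatively interior point $\nu$. An optimal plan $(\mu_v)$ for $\nu$ then minimizes $\int J_v(\mu_v)\,d\mathbb P_\gamma$ without a marginal constraint. By (a), it consists of responses almost everywhere. ∎

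## B Proofs of the Main Results

**Proof of Proposition 1.** Consider the potentials $g+t\theta$, with $\theta=\|y\|^2$ or $\theta=\theta_j$. For fixed $v$, the value $e_t(v)$ is concave in $t$. For each response $\mu$, the number $\int\theta\,d\mu$ is a supergradient. Thus all responses agree on $\int\theta\,d\mu$ unless $t$ is one of countably many points of non-differentiability.

The exceptional pairs $(t,v)$ form a Borel set, since $e_t(v)$ is continuous in each variable on the interior of its domain. Fubini's theorem gives (a), as all responses have the same mean. For (b), apply the argument to each $a_j$ with the others fixed. The $\theta_j$ determine a distribution, and an output exists by Lemma 4(a). ∎

**Proof of Theorem 1.** By Lemma 2(a), $\nu(m(B_R)\cup N)\ge\mathbb P_\gamma(B_R)$. Since $m$ is $1$-Lipschitz, this set has volume at most that of $B_R$. Its $\mathbb Q$-measure is therefore at most $\mathbb Q(B_R)$. Hence
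$$\mathrm{TV}(\nu,\mathbb Q)\ge\sup_R\,[\mathbb P_\gamma(B_R)-\mathbb Q(B_R)]=\mathrm{TV}(\mathbb P_\gamma,\mathbb Q).$$
The potential $g=\frac\varepsilon2\|y\|^2$ has the unique response $\delta_{v/(1+\varepsilon)}$ and approaches this bound as $\varepsilon\to0$. ∎

**Proof of Theorem 2.** We use the notation of Lemma 3 and may assume $w=W_2(\nu,\mathbb Q)<\infty$.

**Part 1** (Gaussian facts). If $A$ is closed and convex with $\mathbb Q(A)=\Phi(u)$ and $u>0$, then
$$B_u\subset A,\qquad\mathbb Q(A/\kappa)\le\Phi(u/\kappa)\quad\text{for }\kappa\ge1.\tag{4}$$
The inclusion follows by separating a missing point from $A$. The inequality is classical (Landau & Shepp, 1970). To verify it, suppose $\mathbb Q(A/\kappa)=\Phi(u')$ with $u'>0$. Then $A\supset A/\kappa+B_{(\kappa-1)u'}$, and Gaussian isoperimetry (Borell, 1975) gives $u\ge\kappa u'$.

Next, for every $c\in\mathbb R^D$, the density of $\|Z-c\|$ is at most $2/\sqrt\pi$. Indeed, its law is a Poisson mixture of central chi distributions. To the right of its mode $s_*$, a chi density $p$ satisfies $(\log p)''\ge-2$. Hence $1\ge p(s_*)\sqrt\pi/2$.

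**Part 2** (A large flat piece). Suppose $\Pr(b(V)=0)\ge\Phi(3/2)>0.93$. By Lemmas 2(b) and 3(a), $Y$ lies on a fixed sphere with probability above $0.93$. The probability that $Z$ is within $0.1$ of this sphere is below $0.23$. So $w^2\ge0.7\cdot0.01$, and $w>1/60$.

**Part 3** (Dilation changes a test function little). Otherwise, choose $t$ by Lemma 3(b) with $p=\Phi(3/2)$, and put $\beta(z)=b(\sigma z)/t$.

Whenever $B_\rho\subset\{\beta\le1\}$, convexity gives $\beta(z)\le\|z\|/\rho$ on $B_\rho$. For $0<\kappa\sigma<1$, the point $\kappa Z$ is a convex combination of $U/\sigma$ and $\kappa(Z-U)/(1-\kappa\sigma)$. Therefore
$$\beta(\kappa Z)\le\kappa\sigma\,\beta(U/\sigma)+\frac\kappa\rho\|Z-U\|\qquad\text{if }\ \kappa\|Z-U\|\le(1-\kappa\sigma)\rho.\tag{5}$$

By (4), we may take $\rho=3/2$. Let $\kappa=2/(1+\sigma)\in(1,2)$, so that the condition in (5) reads $\|Z-U\|\le\frac34(1-\sigma)$. Put $\chi(s)=\min(s,2)$ and
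$$\Gamma=\mathbb E\chi(\beta(\kappa Z))-\mathbb E\chi(\beta(Z)).$$
Lemma 3(a) and Jensen's inequality give $\mathbb E\chi(\beta(U/\sigma))\le\mathbb E\chi(\beta(V/\sigma))=\mathbb E\chi(\beta(Z))$. Combining this with (5), Lemma 3(c) and Chebyshev's inequality yields
$$\Gamma\le\frac83w+\frac{128}9\cdot\frac{w^2}{(1-\sigma)^2}.\tag{6}$$

**Part 4** (Dilation must change it). Let $F(s)=\mathbb Q(\beta\le s)$, and let $s_0\in[0,1]$ be the smallest $s\ge0$ with $F(s)\ge\Phi(1/2)$. We bound $\Gamma$ in two ways.

First, $\beta(\kappa z)\ge\kappa\beta(z)$ and $\mathbb Q(s_0\le\beta\le1)\ge\Phi(3/2)-\Phi(1/2)>0.24$. Hence
$$\Gamma\ge0.24\,s_0(\kappa-1)\ge0.24\,s_0\,\frac{1-\sigma}2 .$$

Second, $\Gamma=\int_0^2\big[F(s)-\mathbb Q(\{\beta\le s\}/\kappa)\big]ds$, and the integrand is nonnegative. For $s\in[s_0,1]$, we have $F(s)=\Phi(u)$ with $u\in[\frac12,\frac32]$. By (4), the integrand there is at least
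$$\Phi(u)-\Phi(u/\kappa)\ge u\,\Phi'(u)(1-1/\kappa)\ge0.175\,\frac{1-\sigma}2 .$$

Since $\max\{0.24s_0,\ 0.175(1-s_0)\}\ge0.1$, we obtain $\Gamma\ge0.05(1-\sigma)$. If $w<(1-\sigma)^{3/2}/60$, then (6) gives $\Gamma<0.049(1-\sigma)$, a contradiction. ∎

**Proof of Theorem 3.** Up to a constant, $q(y_1)=\frac{1-a}{2a}y_1^2-\frac cay_1$ with $a\in(0,1)$ and $c\in\mathbb R$. By Lemma 1, $\nu$ is the law of $(aV_1+c,Y')$, where $Y'$ is drawn from a response to $h$ at $V'$. Fix $n\ge5$ and put $\eta=a(1-a)n^{-6}/4$.

**Part 1** (Averaging unambiguous potentials). Consider a slab $\{i/n\le V_1<(i+1)/n\}$ of positive probability. Let $P_i$ and $Q_i$ be the conditional laws of $V'$ and $Y'$ on it. Let $\mathcal A$ be the set of $\phi\in C_0(\mathbb R^{D-1})$ such that $\|\phi\|_\infty\le\eta$ and $h+\phi$ is unambiguous for the source $P_i$. Denote the corresponding output by $Q_\phi$. Adding the optimality inequalities for $h$ and $h+\phi$ gives
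$$\int\phi\,d(Q_\phi-Q_i)\le0.\tag{7}$$

We claim that $Q_i$ lies in the weak\* closed convex hull of $\{Q_\phi:\phi\in\mathcal A\}$. Otherwise there are $\theta\in C_0$ with $\|\theta\|_\infty\le1$ and $\varepsilon\in(0,1)$ such that $\int\theta\,d(Q_\phi-Q_i)\ge\varepsilon$ on $\mathcal A$. Proposition 1(b) gives $\phi\in\mathcal A$ with $\|\phi-\frac\eta2\theta\|_\infty<\eta\varepsilon/4$. This contradicts (7).

Put $d(\mu,\mu')=\sum_j2^{-j}|\int\theta_j\,d(\mu-\mu')|$. Choose a convex combination of the $Q_\phi$ within $n^{-1/2}$ of $Q_i$. Sampling $n$ of its terms independently according to their weights adds an expected error of at most $n^{-1/2}$. Hence there are $\phi_{i,1},\dots,\phi_{i,n}\in\mathcal A$ with
$$d\Big(\frac1n\sum_kQ_{\phi_{i,k}},\,Q_i\Big)\le2n^{-1/2}.\tag{8}$$
On slabs of probability zero, put $\phi_{i,k}=0$.

**Part 2** (Gluing). Split $[i/n,(i+1)/n)$ into $n$ equal intervals $I_{i,k}$. For $s\in I_{i,k}$, define
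$$\widehat\phi_n(as+c,y')=\min\{1,\,n^3\operatorname{dist}(s,n^{-2}\mathbb Z)\}\,\phi_{i,k}(y').$$
This function is continuous and bounded by $\eta$.

Call $v$ *good* if $\operatorname{dist}(v_1,n^{-2}\mathbb Z)\ge2n^{-3}$. Take a good $v$ with $v_1\in I_{i,k}$, and put $y_1^*=av_1+c$. Let $\ell'$ be the affine minorant of $h+\phi_{i,k}$ used in Lemma 1 at $v'$. Let $\ell$ be the sum of $\ell'$ and the tangent to $q$ at $y_1^*$. Then
$$(g+\widehat\phi_n-\ell)(y)=\frac{1-a}{2a}(y_1-y_1^*)^2+(h+\phi_{i,k}-\ell')(y')+\big[\widehat\phi_n(y)-\phi_{i,k}(y')\big].$$
The last bracket vanishes if $|y_1-y_1^*|\le an^{-3}$. Otherwise it is at least $-2\eta$, while the first term exceeds $2\eta$.

Since $q'(y_1^*)=v_1-y_1^*$, identity (3) shows that the responses to $g+\widehat\phi_n$ at $v$ are exactly the products $\delta_{y_1^*}\otimes\mu'$, where $\mu'$ responds to $h+\phi_{i,k}$ at $v'$. In particular, the response is unique at almost every good $v$.

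**Part 3** (Convergence). Average the density of $V$ over $v_1$ within each slab. This changes it by $o(1)$ in $L^1$. Under the averaged density, $v$ is good with probability $1-4/n$. Moreover, given $i$, the label $k$ is uniform and independent of $V'\sim P_i$.

Let $\widehat Y_n$ be drawn from a response to $g+\widehat\phi_n$ at $V$. Its first coordinate equals $aV_1+c$ with probability $1-o(1)$. By (8), for every $j$ and every bounded Lipschitz $\alpha$,
$$\mathbb E\,\alpha(V_1)\theta_j(\widehat Y_n')-\mathbb E\,\alpha(V_1)\theta_j(Y')\to0 .$$
By Lemma 4(a), $\|\widehat Y_n\|\le C'(1+\|V\|)$ with $C'$ independent of $n$. So the law of $\widehat Y_n$ tends to $\nu$ in $W_2$.

Finally, use Proposition 1(b) to perturb $\widehat\phi_n$ into $\phi_n$, with $g+\phi_n$ unambiguous and $\|\phi_n-\widehat\phi_n\|_\infty\le1/n$. By Lemma 4(a,b) and dominated convergence, a sufficiently small perturbation moves the responses at good points by at most $1/n$ in mean squared $W_2$. The other points contribute $o(1)$, by the same support bound. ∎

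**Proof of Corollary 1.** The function $\Delta_\gamma(\mathbb P,\cdot)$ is $1$-Lipschitz in $W_2$, so its zero set is closed.

(a) Let $Q'$ be finitely supported in $\mathbb R^{D-1}$. By Lemma 4(c), it is an output of a coercive $h$. Theorem 3 with $a\to0$ gives $\Delta_\gamma(\mathbb P,\delta_c\otimes Q')=0$. By closure, $\Delta_\gamma(\mathbb P,\cdot)$ vanishes on every distribution in $\mathcal P_2$ carried by a hyperplane. Projecting $\mathbb Q$ onto the best hyperplane gives the bound $\lambda_{\min}(\Sigma_{\mathbb Q})$.

For a distribution with $D+1$ affinely independent atoms, the potential of Lemma 4(c) is unambiguous, because the mean determines the response. Such distributions are dense among those with at most $D+1$ atoms. This gives the bound $\operatorname{Quant}(\mathbb Q)$.

(b) Put $\Sigma=\Sigma_{\mathbb P}/\gamma^2$. Let $\Lambda\succeq0$ minimize $\operatorname{tr}((I+\Lambda)^{-1}\Sigma)+\operatorname{tr}(\Lambda\Sigma_{\mathbb Q})$, and put $A=(I+\Lambda)^{-1}$. The first-order conditions are
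$$M:=\Sigma_{\mathbb Q}-A\Sigma A\succeq0,\qquad\Lambda M=0.$$
The matrix $M$ is singular: this follows from $\Lambda M=0$ if $\Lambda\ne0$, and from the hypothesis if $\Lambda=0$. Let $\Pi$ be the orthogonal projection onto its range. The potential
$$g(y)=\tfrac12\langle y,\Lambda y\rangle+\varepsilon\|y-\Pi y\|^2+\varepsilon(\|\Pi y\|-R)_+^2$$
has the form required in Theorem 3, with the first basis vector an eigenvector of $\Lambda$ in $\ker M$.

One output of $g$ is obtained as follows. The component in $\ker M$ is $((1+2\varepsilon)I+\Lambda)^{-1}(V-\Pi V)$. If $\|\Pi V\|\le R$, the other component is a Brownian motion with covariance $M$, started at $\Pi V$ and stopped at time $1$ or on leaving $B_R$. Otherwise, use the point mass at $m(V)$. These are responses by Lemma 1. As $R\to\infty$ and $\varepsilon\to0$, the result tends in $L^2$ to $AV+G$, with an independent $G\sim\mathcal N(0,M)$. This vector has law $\mathbb Q$.

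(c) Apply (b) to the target $\mathcal N(0,\operatorname{diag}(\sigma^2,1,\dots,1))$, which is at distance $1-\sigma$ from $\mathbb Q$. Here $\Lambda=0$, so $0\le g\le\varepsilon\|y\|^2$. Since $f-f^*=-\gamma(g+\phi_n)$ and $\varepsilon$ is arbitrary, the stated restriction can be met.

The potentials in (b) and (c) are finite and continuous. Those in (a) are increasing limits of finite continuous coercive functions. Perturb these functions by Proposition 1(b) and apply Lemma 4(a,b). ∎

**Proof of Theorem 4.** One direction is Corollary 1(b). For the other, $\mathbb Q$ is the law of $V+G$ with an independent nondegenerate centered Gaussian $G$. Suppose that the outputs of unambiguous potentials $f_n$ tend to $\mathbb Q$. Define $b_n,U_n$ as in Lemma 3. By its part (c), the law of $U_n$ also tends to $\mathbb Q$ in $W_2$.

Since $\mathbb Q$ is atomless, Lemma 2(b) gives $\Pr(b_n(V)=0)<0.9$ for large $n$. Rescale $b_n$ to $\beta_n$ so that $\Pr(\beta_n(V)\le1)=0.9$. By (4) and a linear change of variables, $\beta_n\le1$ on a fixed ball around $0$.

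A subsequence epi-converges to a convex $\beta:\mathbb R^D\to[0,\infty]$ with $\beta(0)=0$. The convergence is locally uniform off the boundary of $\{\beta<\infty\}$, which is null (Rockafellar & Wets, 1998, Theorems 7.6 and 7.17). The normalization excludes $\beta\equiv0$.

For $a\in\mathbb R^D$ and $c\in\mathbb R$, Lemma 3(a) and Jensen's inequality give
$$\mathbb E\big(c+\langle a,U_n\rangle-\beta_n(U_n)\big)_+\ge\mathbb E\big(c+\langle a,V\rangle-\beta_n(V)\big)_+ .$$
The integrands grow at most linearly, uniformly in $n$, so we may pass to the limit. Integrating against $\exp(-c)\,dc$ then gives
$$\mathbb E\,k(V+G)\ge\mathbb E\,k(V),\qquad k=\exp(\langle a,\cdot\rangle-\beta).\tag{9}$$

Choose $a$ to minimize $\mathbb E\,k(V)$. A minimizer exists because $\beta$ is bounded near $0$, and it satisfies $\mathbb E[Vk(V)]=0$. The smooth function $H(z)=\mathbb E\,k(V+z)$ is a convolution of log-concave functions, so it is log-concave (Prékopa, 1973). Also $\nabla H(0)=\gamma^2\Sigma_{\mathbb P}^{-1}\mathbb E[Vk(V)]=0$. Hence $H\le H(0)$.

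Since $G$ has full support, (9) forces $H$ to be constant. By uniqueness of the Laplace transform, $k$ is constant almost everywhere. Then $\beta$ is affine, nonnegative and zero at $0$, so $\beta\equiv0$. This is a contradiction. ∎

**Proof of Theorem 5.** The upper bounds are in Corollary 1.

**Part 1** (Fixed marginals). Call a set *thin* if it is a hyperplane or has at most $D+1$ points. We use the following observation. If $\nu_n\to\nu$ weakly and $\nu_n$ gives mass at least $p-o(1)$ to an $o(1)$-neighborhood of a thin set $S_n$, then $\nu$ gives mass at least $p$ to a thin set. Indeed, a subsequence of the $S_n$ converges in the Kuratowski sense to a thin set, possibly empty. Tightness and the portmanteau theorem give the assertion.

Let $\gamma_n\to\infty$, and let $\nu_n$ be outputs of unambiguous potentials with $W_2(\nu_n,\mathbb Q)\to\liminf_{\gamma\to\infty}\Delta_\gamma$. Pass to a weak limit $\nu$. Fix $p\in(0,1)$ and $R$ with $\mathbb P(B_R)>p$. For each $n$, use Lemma 3.

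If $\Pr(b(V)=0)\ge p$, then $\nu_n$ gives mass at least $p$ to $D+1$ points, by Lemma 2(b). Otherwise take $t,\omega$ from Lemma 3(b). The set $\{b>t\}$ meets $B_{R/\gamma_n}$, and $\|\xi(V)-\xi(0)\|\le\|V\|$. Hence
$$\mathbb E\big[|\langle\omega,Y+\xi(0)\rangle|;\,b(V)\le t\big]=O(1/\gamma_n).$$

In both cases the observation applies, so $\nu$ gives mass at least $p$ to a thin set. Applying it again with $p\to1$ shows that $\nu$ is carried by a thin set $S$. Lower semicontinuity of $W_2$ yields
$$\liminf_{\gamma\to\infty}\Delta_\gamma^2\ge\int\operatorname{dist}(y,S)^2d\mathbb Q(y)\ge\min\{\lambda_{\min}(\Sigma_{\mathbb Q}),\operatorname{Quant}(\mathbb Q)\}.$$

**Part 2** (Uniformity in the dimension). The Gaussian rate–distortion bound states that a quantizer of $\mathcal N(0,I_D)$ with $L$ points has mean squared error at least $DL^{-2/D}$ (Cover & Thomas, 2006, Chapter 10). Thus $\operatorname{Quant}(\mathbb Q)\ge D(D+1)^{-2/D}>1$ for $D\ge3$. Since $\Delta_\gamma$ depends on $(\mathbb P,\gamma)$ only through $\mathbb P_\gamma$, Part 1 settles each fixed $D\ge3$.

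It remains to consider unambiguous potentials along a sequence with $\sigma\to0$, $D\to\infty$ and errors $w\le1$. We show that $w\to1$.

Fix $r>0$ and put $p=\Phi(r)>\frac12$. Any $D+1$ balls of radius $2$ have total Gaussian measure at most $(D+1)(2\pi)^{-D/2}\operatorname{vol}(B_2)\to0$. So $\Pr(b(V)=0)\ge p$ would give $w^2\ge2-o(1)$, which is eventually impossible.

Take $t,\omega$ from Lemma 3(b). Put $\beta(z)=b(\sigma z)/t$ and $\rho=\operatorname{dist}(0,\{\beta\ge1\})$. For $\sigma\le\frac14$, apply (5) with $\kappa=2$. It shows that $\beta(2Z)>1$ implies $\beta(U/\sigma)>1/(4\sigma)$ or $\|Z-U\|>\rho/4$. By (4), Lemma 3(a,c) and Markov's inequality,
$$1-\Phi(r/2)\le\Pr(\beta(2Z)>1)\le1-\Phi(r)+4\sigma+64/\rho^2 .$$
Hence $\rho$ stays bounded, and Lemma 3(b) gives $\mathbb E[|\langle\omega,U\rangle|;\,b(V)\le t]=O(\sigma)$.

Since $\xi$ is $1$-Lipschitz, the Gaussian Poincaré inequality bounds the variance of $\langle\omega,\xi(V)\rangle$ by $\sigma^2$. Therefore $\langle\omega,Y\rangle$ is within $\sqrt\sigma$ of a constant $c$ with probability at least $p-o(1)$.

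The variable $(\langle\omega,Z\rangle-c)^2$ stochastically dominates a $\chi^2_1$ variable. Denoting the quantile function of the latter by $\Psi$, we obtain
$$\liminf w^2\ge\int_0^p\Psi(s)\,ds .$$
The right-hand side tends to $1$ as $r\to\infty$. ∎
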